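# On the Oracle Property of Adaptive LASSO with Many Cointegrated Predictors and Its Computational Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the oracle property can be attained in polynomial time in a predictive regression with unknown cointegration and possibly more predictors than observations. In a Gaussian model with exogenous errors, normalized variances and bounded trend loadings, an adaptive LASSO equals the oracle estimator once a fixed number of active coefficients exceed $\sqrt{2\rho\log p/n}$ for some $\rho>1$. Under a standard hypothesis on the clique problem, the constant is sharp when $p$ is a power of $n$. For $\rho<1$, no polynomial-time procedure succeeds on all models on which best subset selection does. We then allow endogenous, serially correlated errors, under sub-Gaussian tails and eigenvalue conditions. With few active predictors, weights computed from a sequence of high-pass filters give the oracle property for coefficients of order $n^{-\delta}$. The range is $\delta<1/2$ for stationary predictors, $\delta<1$ for integrated predictors whose trend loadings satisfy a separation condition, even if they are cointegrated, and $\delta<1/4$ for all others.

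Key words: cointegration, computational complexity, LASSO, oracle property, variable selection

JEL code: C22, C53, C55

## 1 Introduction

Forecasters often face a long list of candidate predictors. Some are stationary, some have unit roots, and some share stochastic trends. A coefficient on a persistent predictor must be small if the outcome is to look stationary. A selection method therefore has to detect coefficients of very different sizes without being told which predictor is of which kind.

Lee and Shi (2018, Theorem 3.4) state an oracle property for this setting. Their estimator is the adaptive LASSO with OLS weights, and the number $p$ of predictors is fixed. Coefficients on unit root predictors, including some cointegrated ones, may be of order $n^{-\delta}$ for any $\delta<1$.

No estimator can cover this whole range. Suppose two predictors differ by a stationary series and the errors are Gaussian and exogenous. Moving a coefficient $n^{-\delta}$ from one predictor to the other then changes the law of the data by $O(n^{1/2-\delta})$ in total variation. Outside such cases, however, sparsity and the common trends together can identify very small coefficients on cointegrated predictors. We ask how much of this information a computable method can use when $p$ is large.

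We give two answers. The first is a sharp threshold in a Gaussian model with exogenous errors. For all bounded trend loadings, an adaptive LASSO built from convex programs has the oracle property above the signal level $\sqrt{2\log p/n}$, provided the number of active predictors is fixed or grows slowly (Theorem 2.1). Below that level there are cointegrated systems in which best subset selection is still consistent. Under a standard complexity hypothesis, no polynomial-time procedure is consistent on all of them (Theorem 2.3).

The second answer concerns the mixed-root model with endogenous and serially correlated errors. Under sub-Gaussian tails and eigenvalue conditions, Theorem 3.1 gives the oracle property in polynomial time, for $p$ much larger than $n$ and any location of the active predictors. It restores the range $\delta<1$ for predictors whose trend loadings are separated from sparse combinations of the other loadings. Such predictors may be cointegrated. The procedure is given neither the sparsity nor the cointegration structure.

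**Literature Review** The adaptive LASSO is due to Zou (2006). Lee, Shi and Gao (2022), the published version of Lee and Shi (2018), show that OLS weights can retain inactive cointegrated predictors. They recover the oracle property with a second round of estimation. In their result $p$ is fixed, cointegrated predictors have fixed coefficients, and pure unit root predictors have coefficients of order $n^{-1/2}$. Mei and Shi (2024) obtain LASSO rates for $p>n$, and Huang, Ing and Tsay (2025) study stepwise selection for unit root series with many predictors.

The closest positive result is that of Chen, Liao, Mei and Shi (2026). They allow $p>n$, local unit roots and a sparse cointegration matrix. They show that the oracle estimator is a local minimizer of a folded concave criterion, and the global minimizer of a constrained version of it. Both problems are nonconvex. Our estimators run in polynomial time and allow dense trend loadings, although we assume lighter tails.

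Worst-case hardness of sparse regression is established by Natarajan (1995), Zhang, Wainwright and Jordan (2014), and Foster, Karloff and Thaler (2015). Chandrasekaran, Meka and Stavropoulos (2025) avoid it for prediction by drawing the active set at random. In our problem the stationary components of the predictors reveal a noisy copy of the coefficient vector, and a reduction must reproduce this information without knowing the solution. To our knowledge, Theorems 2.1 and 2.3 are the first to locate the resulting computational threshold, including its constant.

Several tools are borrowed.

- The instruments of Section 2.1 are those of Javanmard and Montanari (2014), and the pilot is a Dantzig selector (Candès and Tao, 2007). Ndaoud and Tsybakov (2020) select variables by thresholding a debiased pilot in independent designs.
- The reduction combines an encoding of cliques as vector sums (see Abboud, Lewi and Williams, 2014) with random hashing (Valiant and Vazirani, 1986).
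- Section 3 uses the standard contraction argument for forward selection (Das and Kempe, 2011). It also uses the singular vectors of the partial sum matrix, as Mei and Shi (2024) do.

Section 2 develops the threshold in the Gaussian model, and Section 3 treats mixed roots with endogeneity. All proofs are in the Appendix. The paper is theoretical and reports no simulations.

**Notation** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\gamma\|_0$ counts nonzero entries. We write $\ell=\lceil\log(np)\rceil$. For an index set $J$, $1_J$ is its indicator vector and $P_J$ is the projection on the predictors in $J$. The letters $c$ and $C$ denote positive constants that may change between occurrences. "W.p.a.1" means with probability approaching one.

## 2 LASSO Theory with Gaussian Common Trends

Throughout the paper,
$$y=X\theta^*+u,\qquad X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}.$$
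The active set is $A=\{j:\theta_j^*\ne0\}$, of size $s\ge1$. The oracle estimator $\hat\theta^{oracle}$ is OLS on $A$, with zeros elsewhere. Given a pilot set $\hat A$, we use the adaptive LASSO
$$\hat\theta^{alasso}=\arg\min_\theta\ \|y-X\theta\|^2+\lambda_n\sum_{j=1}^p\hat w_j|\theta_j|,\qquad \hat w_j=\|x_j\|\,\mathbf 1\{j\notin\hat A\}.\tag{1}$$
The difficulty lies entirely in constructing the weights. We prove the oracle property in the form $P(\hat\theta^{alasso}=\hat\theta^{oracle})\to1$. This gives selection consistency and transfers any limit law of the oracle estimator.

**Assumption 2.1** *The $t$-th row of $X$ is $(v_t+\Lambda f_t)'$, where $f_t=\sum_{i\le t}e_i$. The variables $v_t\sim N(0,\Sigma)$, $e_t\sim N(0,I_r)$ and $u_t\sim N(0,1)$ are independent of each other and over $t$. The eigenvalues of $\Sigma$ lie in $[c,C]$. The rows $\Lambda_j$ of $\Lambda$ satisfy $\|\Lambda_j\|\le1$.*

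The number $r$ of trends is unrestricted. A combination $\gamma$ of the predictors is stationary exactly when $\Lambda'\gamma=0$. Put $\sigma_j^2=1/(\Sigma^{-1})_{jj}$.

### 2.1 Adaptive LASSO above the threshold

From the untransformed data, compute
$$z_j=\arg\min\big\{\|z\|:\ z'x_j=1,\ |z'x_i|\le \ell/\sqrt n\ \text{ for all } i\ne j\big\},$$
$$\check\theta\in\arg\min\big\{\|\theta\|_1:\ |z_j'(y-X\theta)|\le\|z_j\|\sqrt{2\log p}\ \text{ for all } j\big\},$$
$$\hat A=\big\{j:\ |\check\theta_j+z_j'(y-X\check\theta)|>\|z_j\|\sqrt{2\log p}+n^{-1/2}\big\}.$$
Set $\hat A=\emptyset$ if a program is infeasible, and use $\lambda_n=3\sqrt{2\log p}$ in (1). The running time is polynomial in $n$ and $p$, with an exponent that does not depend on $s$ or $r$.

**Theorem 2.1** *Suppose Assumption 2.1 holds, $p\to\infty$ and $s^2\ell^3=o(n)$. If, for some fixed $\epsilon>0$,*
$$\min_{j\in A}\sqrt n\,\sigma_j|\theta_j^*|\ge(1+\epsilon)\big(\sqrt{2\log p}+\sqrt{2\log s}\big),$$
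*then $P(\hat\theta^{alasso}=\hat\theta^{oracle})\to1$.*

**Remark 2.2** When $\Sigma=I$ and $\log s=o(\log p)$, it suffices that $|\theta_j^*|\ge\sqrt{2\rho\log p/n}$ on $A$ for some $\rho>1$. Unknown trends therefore do not raise the familiar threshold for independent predictors. They also carry additional information, since $\Lambda'\theta^*$ can be estimated super-consistently. The next subsection shows that no fast method can always exploit it.

### 2.2 Polynomial-time procedures below the threshold

**Assumption 2.2** *There is no constant $C$ such that, for every fixed $\nu$, some randomized algorithm decides in time $O(N^C)$, with error probability at most $1/3$, whether a graph on $N$ vertices contains a clique of size $\nu$.*

This assumption follows from the randomized exponential time hypothesis (see Chen, Huang, Kanj and Xia, 2006). Procedures are understood to read the binary digits of their input. *Best subset selection* chooses the $s$ predictors with the smallest residual sum of squares.

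**Theorem 2.3** *Suppose Assumption 2.2 holds. Fix rational $\kappa>0$, $\rho\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $p=\lfloor n^\kappa\rfloor$, and let $\beta_n$ be computable in polynomial time, with*
$$n^{-1+\epsilon}\le\beta_n\le\sqrt{2\rho\log p/n}$$
*for all large $n$. For every $C_0$ there are integers $s$ and $r_0$ with the following property.*

*Take any randomized selection procedure that runs in time $O(n^{C_0})$. Then there is a subsequence of sample sizes, with models satisfying Assumption 2.1, $\Sigma=I$, $r\le r_0$, $|A|=s$ and $\theta^*=\beta_n1_A$, along which*

*(a) best subset selection selects $A$ with probability tending to one;*

*(b) the procedure selects $A$ with probability tending to zero.*

*This holds even if the procedure is given $s$, $\beta_n$ and $\Lambda$.*

**Remark 2.4** The two theorems identify $\sqrt{2\log p/n}$ as the signal level above which one polynomial-time method can keep up with best subset selection for every fixed $s$ and every cointegration structure. This holds for each $\kappa$, whether $p$ is smaller or larger than $n$. Theorem 2.3 also covers $\beta_n=n^{-\delta}$ for $1/2\le\delta<1$, and in particular the balanced order $n^{-1/2}$. We do not claim that Theorem 2.1 is sharp when $s$ is a power of $p$.

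## 3 LASSO Theory with Mixed Roots and Endogeneity

Theorem 2.3 shows that fast selection of smaller coefficients needs some structure. We now give a sufficient condition, and we drop normality and exogeneity.

### 3.1 Model with mixed roots

**Assumption 3.1** *The $t$-th row of $X$ is $(Bv_t+\Lambda f_t)'$, where $f_t=\sum_{i\le t}e_i$.*

*(a) The stacked vector $(v_t,e_t,u_t)_{t\le n}$ is a linear function of independent, centered, unit-variance variables with uniformly bounded sub-Gaussian norms. Its covariance matrix is at most $CI$. The covariance matrix of $(v_t,e_t)_{t\le n}$ is at least $cI$.*

*(b) $E(v_tu_t)=0$ for every $t$.*

*(c) The rows of $B$ and $\Lambda$ have norm at most $C$, and $BB'+\Lambda\Lambda'\succeq cI$.*

The error may be serially correlated. It may also be correlated with $e_t$ at all leads and lags, and with $v_t$ at all nonzero leads and lags.

Part (a) covers sub-Gaussian linear processes whose spectral density is bounded above and below. It also covers local unit roots $f_t=(I+D/n)f_{t-1}+e_t$ with $D$ bounded and diagonal, because the map from innovations to increments and its inverse both have bounded norm. In tails and spectrum, (a) is stronger than the fixed-$p$ assumption of Lee and Shi (2018).

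Part (c) holds for their triangular system when the cointegration matrix has bounded operator norm. It also holds for $B=I$ and any $\Lambda$ with bounded rows. In particular, Assumption 2.1 is a special case.

### 3.2 Weights from high-pass filters

Let $S$ be the $n\times n$ lower triangular matrix of ones. Let $\Pi_k$ project on its $k$ leading left singular vectors, which are the slowest sinusoids, and put $H_k=I-\Pi_k$. Define
$$\mathrm{RSS}_k(J)=\min_{\operatorname{supp}\theta\subset J}\|H_k(y-X\theta)\|^2,\qquad m_k=\lfloor k/\ell^2\rfloor .$$
Start from $\hat A=\emptyset$, with $k$ the largest power of two not exceeding $n/2$. While $m_k\ge\max(2|\hat A|,1)$, do the following.

1. Starting from $\hat A$, repeatedly add the predictor that lowers $\mathrm{RSS}_k$ most. Stop when the set has $m_k$ elements or no predictor remains. Call the result $J^{(0)}$.
2. For each $j\notin\hat A$, repeat step 1 with predictor $j$ barred. Call the result $J^{(j)}$.
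3. Add to $\hat A$ every $j$ with $\mathrm{RSS}_k(J^{(j)})-\mathrm{RSS}_k(J^{(0)})>\ell^3k$. Then halve $k$.

Finally, compute (1) with $\lambda_n=\ell^2\sqrt{|\hat A|+1}$. The running time is again polynomial, with a fixed exponent.

At large $k$ the filter removes the near-collinearity caused by cointegration, and large coefficients are found. These predictors stay in the regression as $k$ falls and super-consistency returns. Step 2 keeps an inactive predictor from entering as a proxy for an active one with the same trend.

### 3.3 Adaptive LASSO with mixed roots

**Theorem 3.1** *Suppose Assumption 3.1 holds and $\max_j|\theta_j^*|\le n$. Let $g\in(0,1]$, and suppose $K:=s\ell^4/g^2=o(n)$. Suppose $A$ can be split into $A^{s}$ and $A^{w}$, either of which may be empty, so that the following conditions hold.*

*(i) For $j\in A^{s}$, $\ |\theta_j^*|\ge\ell^3\min\{(s/n)^{1/4},(p/n)^{1/2}\}$.*

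*(ii) The loadings in $A^w$ are separated, in the sense that*
$$\|\Lambda'\gamma\|^2\ge g^2\sum_{j\in A^w}\|\Lambda_j\|^2\gamma_j^2\qquad\text{whenever }\|\gamma\|_0\le K .$$

*(iii) For $j\in A^w$, $\ \theta_j^{*2}\big(n+n^2g^2\|\Lambda_j\|^2/K\big)\ge\ell^4K$.*

*Then the estimator of Section 3.2 satisfies $P(\hat\theta^{alasso}=\hat\theta^{oracle})\to1$.*

The procedure does not use $s$, $g$ or the split. Stationary predictors have $\Lambda_j=0$ and contribute nothing to the sum in (ii). A predictor with a trend of its own satisfies (ii) with $g=1$, whatever the cointegration among the other predictors. For these two types, (iii) holds once $|\theta_j^*|\ge\ell^4\sqrt{s/n}$ and $|\theta^*_j|\ge s\ell^6/n$, respectively.

**Corollary 3.2** *Suppose Assumption 3.1 holds, $p=O(n^\kappa)$ and $s=n^{o(1)}$. Let $|\theta_j^*|\asymp n^{-\delta_j}$ with $\delta_j\ge 0$, uniformly over $A$. Suppose (ii) holds for some $A^w\subset A$ with $g\ge c$. Then the oracle property holds if, for some fixed $\epsilon>0$, each active $j$ satisfies one of the following:*

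- *$j\in A^w$, $\|\Lambda_j\|\ge c$ and $\delta_j\le1-\epsilon$;*
- *$j\in A^w$ and $\delta_j\le1/2-\epsilon$;*
- *$\delta_j\le1/4-\epsilon$, which may be relaxed to $\delta_j\le1/2-\epsilon$ if $p=n^{o(1)}$.*

**Remark 3.3** Separation does not exclude cointegration. Draw the rows of $\Lambda$ independently from $N(0,I_r/r)$, with $Cs\ell^5\le r<p$. Every predictor then enters a cointegrating relation. By the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008), (ii) holds w.p.a.1 for every $A^w$, with $g=1/2$. All active coefficients may thus be of order $n^{-\delta}$ for any $\delta<1$, as long as $s$ grows slowly.

**Remark 3.4** Corollary 3.2 includes the coefficient configuration of Lee, Shi and Gao (2022), now with $p$ any power of $n$. The exponent $1/4$ comes from balancing the endogeneity bias of the filter against the conditioning of the filtered predictors. We do not know whether it is the best polynomial-time exponent under Assumption 3.1. Theorem 2.3 shows, conditionally, that it cannot be raised beyond $1/2$ even on models where best subset selection succeeds.

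## References

Abboud, A., Lewi, K. and Williams, R. (2014). Losing weight by gaining edges. *European Symposium on Algorithms*.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Chen, J., Huang, X., Kanj, I. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72.

Das, A. and Kempe, D. (2011). Submodular meets spectral. *International Conference on Machine Learning*.

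Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Conference on Learning Theory*.

Huang, S.-C., Ing, C.-K. and Tsay, R. (2025). Model selection for unit-root time series with many predictors. arXiv:2505.04884.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15.

Lee, J. H. and Shi, Z. (2018). On LASSO for predictive regression. Working paper, March 2018.

Lee, J. H., Shi, Z. and Gao, Z. (2022). On LASSO for predictive regression. *Journal of Econometrics*, 229.

Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics*, 242.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24.

Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66.

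Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*.

Zou, H. (2006). The adaptive LASSO and its oracle properties. *Journal of the American Statistical Association*, 101.

## A Technical Appendix

### A.1 Preliminary lemmas

Let $V$ and $E$ have rows $v_t'$ and $e_t'$, and let $F=SE$. Then $X=VB'+F\Lambda'$. Define
$$N_k(\gamma)^2=n\|B'\gamma\|^2+\frac{n^2}{k}\|\Lambda'\gamma\|^2 .$$
Let $\iota_j$ be the $j$-th unit vector. For $k\le n/2$, Assumption 3.1(c) gives
$$N_k(\gamma)^2\ge cn\|\gamma\|^2,\qquad N_k(\iota_j)^2\le Cn+n^2\|\Lambda_j\|^2/k\le Cn^2/k.\tag{2}$$

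**Lemma A.1** *Under Assumption 3.1 there is $c_0\in(0,1)$ such that the following hold with probability at least $1-Ce^{-\ell}$, simultaneously for all $k\le n/2$ and all $\gamma$ with $\|\gamma\|_0\le c_0k/\ell$:*

*(a) $cN_k(\gamma)\le\|H_kX\gamma\|\le CN_k(\gamma)$;*

*(b) $|u'H_kX\gamma|\le C\ell\sqrt k\,\|H_kX\gamma\|$.*

*On the same event,*

*(c) $\|P_Ju\|^2\le C\ell^3|J|$ for all $J$ with $|J|\ell\le c_0n/4$.*

*The constants depend only on those in Assumption 3.1.*

**Proof.** Let $\varepsilon$ collect the independent variables in Assumption 3.1(a). The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P\big(|\varepsilon'G\varepsilon-\operatorname{tr}G|>C(\|G\|_F\sqrt x+\|G\|x)\big)\le2e^{-x}.\tag{3}$$
It extends to infinite sequences $\varepsilon$ by truncation.

The singular values of $S$ are $\varsigma_i=1/[2\sin((2i-1)\pi/(4n+2))]\asymp n/i$. For $a\in\mathbb R^n$, Assumption 3.1(a) gives
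$$\operatorname{var}(a'H_kX\gamma)\asymp\|H_ka\|^2\|B'\gamma\|^2+\|S'H_ka\|^2\|\Lambda'\gamma\|^2 .$$
Write $H_kX\gamma=\Psi_\gamma\varepsilon$, where $\Psi_\gamma$ is linear in $\gamma$. Since $\sum_{i>k}\varsigma_i^2\asymp n^2/k$,
$$\|\Psi_\gamma\|_F^2\asymp N_k(\gamma)^2,\qquad\|\Psi_\gamma\|^2\le CN_k(\gamma)^2/k .$$

Apply (3) with $G=\Psi_\gamma'\Psi_\gamma$ and $x=2c_0k$. For small enough $c_0$, the ratio $\|H_kX\gamma\|^2/\|\Psi_\gamma\|_F^2$ is within $1/4$ of one, except with probability $2e^{-2c_0k}$.

Next write $u=\Psi_u\varepsilon$, where $\|\Psi_u\|\le C$. Taking $G=\Psi_u'\Psi_\gamma$ shows that $u'H_kX\gamma$ is within $C\sqrt kN_k(\gamma)$ of its mean, with the same exceptional probability. To bound the mean, note that $E[u'VB'\gamma]=0$. Expanding $\Pi_k$ and $H_kS$ in singular vectors and applying Cauchy–Schwarz to each term gives
$$|E[u'H_kX\gamma]|\le Ck\|B'\gamma\|+C\sum_{i>k}\varsigma_i\|\Lambda'\gamma\|\le C\ell\sqrt k\,N_k(\gamma).$$

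For each support of size $m=\min(p,\lfloor c_0k/\ell\rfloor)$, take a $1/4$-net of the unit sphere of the Euclidean norm $\gamma\mapsto\|\Psi_\gamma\|_F$. The nets have at most $(9p)^m\le e^{c_0k}$ points in total. On a unit sphere, the supremum of the absolute value of a linear or quadratic form is at most twice its maximum over such a net. A union bound over the nets and over $k\ge\ell/c_0$ proves (a) and (b).

By (3) with $x=k$, we may also assume $\|\Pi_ku\|^2\le Ck$ for all $k\ge\ell$. For $\gamma$ supported on $J$, take $k=\lceil|J|\ell/c_0\rceil$. Then
$$|u'X\gamma|\le\|\Pi_ku\|\|X\gamma\|+|u'H_kX\gamma|\le C\ell\sqrt k\,\|X\gamma\|,$$
which proves (c). ∎

**Lemma A.2** *Suppose $\hat A=A$, $X_A$ has full column rank, and $2|x_j'(I-P_A)u|<\lambda_n\|x_j\|$ for all $j\notin A$. Then $\hat\theta^{oracle}$ is the unique solution of (1).*

**Proof.** The oracle residual is $(I-P_A)u$. For any $\delta$, the criterion at $\hat\theta^{oracle}+\delta$ exceeds its value at $\hat\theta^{oracle}$ by
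$$\|X\delta\|^2+\sum_{j\notin A}\big(\lambda_n\|x_j\||\delta_j|-2\delta_jx_j'(I-P_A)u\big).$$
This is positive unless $\delta=0$. ∎

### A.2 Proofs in Section 2

**Proof of Theorem 2.1.** We first bound $\|z_j\|$ by exhibiting a feasible instrument. Let $k=\lfloor n/\sqrt\ell\rfloor$. Lemma A.1(a) and (2) give $\max_i\|H_kx_i\|^2\le Cn\sqrt\ell$ w.p.a.1.

Let $\zeta_j\sim N(0,\sigma_j^2I_n)$ be the residual in the population regression of the $j$-th column of $V$ on the other columns. It is independent of $x_j-\zeta_j$ and of $x_i$ for every $i\ne j$. Chi-square and conditional Gaussian tail bounds give, w.p.a.1 and uniformly in $i\ne j$,
$$\|H_k\zeta_j\|^2=n\sigma_j^2(1+o(1)),\qquad|\zeta_j'H_kx_i|+|\zeta_j'H_k(x_j-\zeta_j)|\le C\sqrt n\,\ell^{3/4}.$$
Hence $H_k\zeta_j/(\zeta_j'H_kx_j)$ is feasible, and uniformly in $j$,
$$\|z_j\|\le\frac{1+o(1)}{\sigma_j\sqrt n}.\tag{4}$$

The $z_j$ depend on $X$ only, so $z_j'u\sim N(0,\|z_j\|^2)$ given $X$. Since $2p\{1-\Phi(\sqrt{2\log p})\}\to0$, where $\Phi$ is the standard normal distribution function, w.p.a.1 we have $|z_j'u|\le\|z_j\|\sqrt{2\log p}$ for all $j$. Thus $\theta^*$ is feasible in the second program.

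Put $\delta=\check\theta-\theta^*$. Since $\|\check\theta\|_1\le\|\theta^*\|_1$, we have $\|\delta\|_1\le2s\|\delta\|_\infty$. Also
$$|\delta_j|\le|z_j'X\delta|+\frac{\ell}{\sqrt n}\|\delta\|_1\le C\sqrt{\ell/n}+\frac{2s\ell}{\sqrt n}\|\delta\|_\infty .$$
Because $s\ell=o(\sqrt n)$, it follows that $\|\delta\|_1\le Cs\sqrt{\ell/n}$. Therefore
$$\big|\check\theta_j+z_j'(y-X\check\theta)-\theta_j^*-z_j'u\big|=\Big|\sum_{i\ne j}z_j'x_i\delta_i\Big|\le\frac{Cs\ell^{3/2}}{n}=o(n^{-1/2}).$$
So no inactive predictor enters $\hat A$.

W.p.a.1, $|z_j'u|\le\|z_j\|(\sqrt{2\log s}+\frac\epsilon2\sqrt{2\log p})$ for all $j\in A$. By (4) and the signal condition, every active predictor enters $\hat A$.

Finally, given $X$, the variable $x_j'(I-P_A)u$ is Gaussian with variance at most $\|x_j\|^2$. The condition of Lemma A.2 therefore holds w.p.a.1, and $X_A$ has full rank almost surely. ∎

**Proof of Theorem 2.3.** Suppose the conclusion fails for some $C_0$. Then for every $s$ and $r_0$ there are a procedure running in time $O(n^{C_0})$ and a constant $\eta>0$ with the following property:

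(∗) For all large $n$, the procedure succeeds with probability at least $\eta$ on every admissible model on which best subset selection succeeds with probability at least $1-\eta$.

We use (∗) to find cliques. Fix $\nu\ge3$ and let $s=\binom\nu2$. Write $\beta=\beta_n$ and $\tau=n\beta^2/2\le\rho\log p$. In Steps 1–4, constants may depend on $\nu$, and all limits are uniform over graphs.

*Step 1: the loadings.* Take a graph with vertices $1,\dots,N$ and at least one edge. Set $n=N^{C_1}$ and $q=\lfloor n^{\epsilon/2}\rfloor$. Choose the integer $C_1$, depending only on $(\kappa,\rho,\epsilon)$, so that $q\ge N$ and $p^{1-\rho}\ge N^3$ for large $N$.

Form one group of predictors for each pair $i<i'$ in $\{1,\dots,\nu\}$. The group contains $R$ copies of each ordered edge $(a,a')$ of the graph. Each such predictor proposes vertex $a$ for position $i$ and vertex $a'$ for position $i'$. Take $R$ as large as $p$ allows, so that $R\ge p^\rho\ge e^\tau$ for large $N$. Leftover predictors receive zero loadings.

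For each position and each two groups containing it, write one equation requiring their proposals to agree. These equations take the form $\sum_{j\in J}a_j=0$, for integer vectors $a_j$ of fixed length with entries in $[-N,N]$.

Let $\mathcal T$ be the family of sets $J$ that contain exactly one predictor from each group, contain no others, and satisfy the equations. Every $J\in\mathcal T$ describes a $\nu$-clique. Moreover $|\mathcal T|=MR^s$, where $M$ is the number of ordered $\nu$-cliques.

Draw $h_j$ independently and uniformly from $\{0,\dots,q-1\}^d$, and put $h(J)=\sum_{j\in J}h_j$. For $j$ in a group, define
$$\Lambda_j=r^{-1/2}\big(\text{indicator vector of the group of } j,\ a_j/q,\ h_j/q\big),$$
where $r$ is the length of this vector. Then $\|\Lambda_j\|\le1$.

Suppose from now on that $M\ge1$. Let $d$ be the smallest integer with
$$q^d\ge pM(Re^{-\tau})^s.\tag{5}$$
Since $MR^s\le p^s$, we have $d\le d_0$ and $r\le r_0$ for constants depending only on $(\nu,\kappa,\epsilon)$.

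*Step 2: two distributions.* Draw $h$, $V$ and $F$ independently, with $\Sigma=I$. Given $b\in\mathbb Z^d$ and $w\in\mathbb R^n$, set
$$X=V+F\Lambda',\qquad y=\beta r^{-1/2}F\,(1,\dots,1,\ 0,\ b'/q)'+w .$$

- Under $P_0$, $b$ is uniform on $\{0,\dots,sq-1\}^d$ and $w\sim N(0,I_n)$, independently of everything else. This law can be sampled without knowing a clique.
- Under $P_1$, $A$ is uniform on $\mathcal T$, $b=h(A)$ and $w=u+\beta V1_A$. Then $y=\beta X1_A+u$. Given $(h,A)$, the data therefore follow an admissible model.

The likelihood ratio of $(h,V,F,b,w)$ is
$$\frac{dP_1}{dP_0}=\frac{(sq)^d}{MR^s}\sum_{J\in\mathcal T}\mathbf 1\{h(J)=b\}\,L_J,\qquad L_J=\exp\Big(\frac{\|w\|^2-\|w-\beta V1_J\|^2}{2}\Big).\tag{6}$$

*Step 3: the true set dominates the sum.* Work under $P_1$. W.p.a.1, all inner products among $u$ and the columns $V_j$ are within $C\sqrt{n\ell}$ of their means. Note that $\beta^2\sqrt{n\ell}\to0$ and $\sum_{j\in A}|\beta u'V_j|=O_p(\sqrt{\log p})$.

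Put $\xi_j=\beta u'V_j-\beta^2\|u\|^2/2$. Given $u$, these variables are independent and $Ee^{\xi_j}=1$. Write $m=|J\setminus A|$. Uniformly over $J\in\mathcal T$,
$$\log L_A=s\tau+O_p(\sqrt{\log p}),$$
$$\log\frac{L_J}{L_A}=\beta u'V(1_J-1_A)-\frac{\beta^2}{2}\|V(1_J-1_A)\|^2=\sum_{j\in J\setminus A}\xi_j-m\tau+O_p(\sqrt{\log p}).$$

For $J\ne A$, the event $h(J)=h(A)$ has probability at most $q^{-d}$, and it is independent of $(u,V)$. At most $M\binom smR^m$ members of $\mathcal T$ have $|J\setminus A|=m$. By (5) and $Re^{-\tau}\ge1$,
$$E\sum_{J\ne A}\mathbf 1\{h(J)=b\}\exp\Big(\sum_{j\in J\setminus A}\xi_j-m\tau\Big)\le q^{-d}M(1+Re^{-\tau})^s\le\frac{2^s}{p}.$$
Markov's inequality then gives, w.p.a.1,
$$\sum_{J\in\mathcal T,\,J\ne A}\mathbf 1\{h(J)=b\}\,L_J\le p^{-1/2}L_A.\tag{7}$$
Combining (6), (7) and the minimality of $d$, w.p.a.1 under $P_1$,
$$\frac{dP_1}{dP_0}\le2s^dq\,p\,e^{-s\tau}L_A\le np^2.\tag{8}$$
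The exponents in the last bound do not depend on $\nu$.

*Step 4: best subset selection succeeds under $P_1$.* The residual sum of squares of $A$ is at most $\|u\|^2$. We show that w.p.a.1 every other set $J$ of size $s$ does worse. Call $J$ *matching* if $J\in\mathcal T$ and $h(J)=b$.

Suppose first that $J$ is not matching. Let $\gamma$ be supported on $J$, and put $\delta=\gamma-\beta1_A$. We claim that $\|\Lambda'\delta\|\ge c\beta/q$.

- If $J$ misses a group, the coordinate of $\Lambda'\delta$ for that group has absolute value $\beta r^{-1/2}$.
- Otherwise $J$ has one predictor in each group. Put $\omega=\max_{j\in J}|\gamma_j-\beta|$. Some group coordinate has absolute value $r^{-1/2}\omega$. Some coordinate of $\sum_{J}(a_j,h_j)-\sum_A(a_j,h_j)$ is a nonzero integer, and the corresponding coordinate of $\Lambda'\delta$ has absolute value at least $r^{-1/2}(\beta/q-s\omega)$. The larger of the two is at least $r^{-1/2}\beta/((s+1)q)$.

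Lemma A.1(a) with $k\asymp s\ell$ now gives $\|X\delta\|\ge cn\beta/(q\sqrt\ell)\ge cn^{\epsilon/2}/\sqrt\ell$. By Lemma A.1(c),
$$\|y-X\gamma\|^2\ge\|u\|^2+\|X\delta\|^2-C\ell^{3/2}\|X\delta\|>\|u\|^2 .$$

Now let $J\ne A$ be matching. Then $\Lambda'1_J=\Lambda'1_A$, so
$$w_J:=y-\beta X1_J=u-\beta V(1_J-1_A).$$
By (7), $\|w_J\|^2-\|u\|^2=-2\log(L_J/L_A)\ge\log p$. The residual sum of squares of $J$ equals $\|w_J\|^2-\|P_Jw_J\|^2$. It remains to show that $\|P_Jw_J\|=O_p(1)$ uniformly in $J$.

The matrix $F'F/n^2$ has bounded dimension and converges in law to an almost surely positive definite matrix. So the smallest singular value of $F$ exceeds $n/\log n$ w.p.a.1. For $\gamma$ supported on $J$, the group coordinates give $\|\Lambda'\gamma\|\ge r^{-1/2}\|\gamma\|$, while $\|V\gamma\|\le C\sqrt n\|\gamma\|$. Hence
$$\|X\gamma\|\ge\tfrac12\|F\Lambda'\gamma\|\ge cn\|\gamma\|/\log n .$$
Also $\max_j|V_j'w_J|\le C\sqrt{n\ell}$. Let $P_F$ be the projection on the columns of $F$. Splitting $w_J'X\gamma$ into $w_J'V\gamma$ and $(P_Fw_J)'F\Lambda'\gamma$ yields
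$$\|P_Jw_J\|\le2\|P_Fw_J\|+o(1)\le2\|P_Fu\|+4s\beta\max_j\|P_FV_j\|+o(1)=O_p(1).$$
The last step holds because $F$ has bounded rank and is independent of $(u,V)$, and $\beta\sqrt\ell\to0$.

*Step 5: the clique algorithm.* By Step 4 and Markov's inequality, w.p.a.1 the pair $(h,A)$ defines a model on which best subset selection succeeds with probability at least $1-\eta$. By (∗), the procedure returns a member of $\mathcal T$ with $P_1$-probability at least $\eta-o(1)$. By (8), it does so with $P_0$-probability at least $\eta/(2np^2)$ for large $N$.

For each $d\le d_0$, draw $\lceil4np^2/\eta\rceil$ independent data sets from $P_0$. Run the procedure on each, and accept the graph if some output describes a $\nu$-clique. A graph without such a clique is never accepted. A graph with one is accepted with probability at least $1-e^{-2}$.

The procedure reads only $O(n^{C_0})$ digits. These can be generated in polynomial time with total variation error $e^{-n}$. The total running time is therefore $O(N^{C_2})$, where $C_2$ depends on $C_0$, $\kappa$, $\rho$, $\epsilon$ and the cost of computing $\beta_n$, but not on $\nu$. This contradicts Assumption 2.2. ∎

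### A.3 Proofs in Section 3

**Proof of Theorem 3.1.** Work on the event of Lemma A.1, intersected with $\{\|u\|\le n\}$, and let $n$ be large. At level $k$, write $\tilde X=H_kX$ and $\tilde u=H_ku$.

Let $k_1$ be the smallest power of two not below $2\ell^2\min(\sqrt{sn},p)$. Let $k_2$ be the smallest power of two not below $4K$. Both are $o(n)$. For $k\ge\min(k_1,k_2)$ we have $m_k\ge2s$. Whenever $m_k\ge2s$, vectors supported on $J\cup A$ with $|J|\le m_k$ are covered by Lemma A.1.

*Step 1: lower bounds on the fit.* Suppose $m_k\ge2s$ and $|J|\le m_k$. Let $\delta$ be the fitted coefficient vector on $J$ minus $\theta^*$. Lemma A.1(b) gives
$$\mathrm{RSS}_k(J)\ge\|\tilde u\|^2+\|\tilde X\delta\|^2-C\ell\sqrt k\,\|\tilde X\delta\|\ge\|\tilde u\|^2-C\ell^2k.\tag{9}$$

If an active $j$ is missing from $J$, then $\delta_j=-\theta_j^*$. Consider two cases.

- For $j\in A^s$ and $k=k_1$, (2) and (i) give $N_k(\delta)^2\ge cn\theta_j^{*2}\ge c\ell^4k$.
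- For $j\in A^w$ and $k=k_2$, we have $\|\delta\|_0\le K$. Then (2), (ii) and (iii) give
$$N_k(\delta)^2\ge c\,\theta_j^{*2}\big(n+n^2g^2\|\Lambda_j\|^2/K\big)\ge c\ell^4k .$$

In both cases, Lemma A.1(a) and the first inequality in (9) yield
$$\mathrm{RSS}_k(J)\ge\|\tilde u\|^2+c\ell^4k.\tag{10}$$

*Step 2: progress of forward selection.* Consider a run in which no active predictor is barred, with current set $J$ and residual $\hat u$. Let $\tilde X\gamma$ be the projection of $\hat u$ on the filtered predictors in $J\cup A$. Then
$$\|\tilde X\gamma\|^2=\mathrm{RSS}_k(J)-\mathrm{RSS}_k(J\cup A)\ge\mathrm{RSS}_k(J)-\mathrm{RSS}_k(A).$$
Suppose that, for some $\chi$,
$$\sum_{j\in A\setminus J}\gamma_j^2\|\tilde x_j\|^2\le\chi\|\tilde X\gamma\|^2.\tag{11}$$
Since $\hat u$ is orthogonal to $\tilde X_J$,
$$\|\tilde X\gamma\|^2=\sum_{j\in A\setminus J}\gamma_j\tilde x_j'\hat u\le\sqrt{s\chi}\,\|\tilde X\gamma\|\max_{j\in A\setminus J}\frac{|\tilde x_j'\hat u|}{\|\tilde x_j\|}.$$
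Adding predictor $j$ lowers $\mathrm{RSS}_k$ by at least $(\tilde x_j'\hat u)^2/\|\tilde x_j\|^2$. The next step therefore multiplies the positive part of $\mathrm{RSS}_k(J)-\mathrm{RSS}_k(A)$ by at most $1-1/(s\chi)$.

This difference starts below $\|H_ky\|^2\le Cn^6\le e^{C\ell}$, and $\mathrm{RSS}_k(A)\le\|\tilde u\|^2$. Thus, if (11) holds for $cs\chi\ell^2$ steps, then from that point on
$$\mathrm{RSS}_k(J)\le\|\tilde u\|^2+1.\tag{12}$$
The same bound holds trivially once $J\supset A$.

*Step 3: induction over the levels.* Suppose $\hat A\subset A$ at the start of level $k$. We verify (12) at the end of every run in which no active predictor is barred.

- Let $k\ge k_1$. If $m_k\ge p$, the run takes all available predictors. Otherwise $k\ge2\ell^2\sqrt{sn}$, and Lemma A.1(a) and (2) give (11) with $\chi=Cn/k$. The run either exhausts the predictors or takes at least $m_k/2\ge k/(4\ell^2)\ge\ell^2sn/k$ steps. This proves (12).
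- Let $k_2\le k<k_1$, and suppose $A^s\subset\hat A$. Then $A\setminus J\subset A^w$. During the first $\lceil s\ell^2/g^2\rceil\le m_k-s$ steps we have $|J\cup A|\le K$. By (2) and (ii),
$$\sum_{j\in A^w}\gamma_j^2\|\tilde x_j\|^2\le Cn\|\gamma\|^2+\frac{Cn^2}{k}\sum_{j\in A^w}\|\Lambda_j\|^2\gamma_j^2\le\frac{C}{g^2}N_k(\gamma)^2 .$$
So (11) holds with $\chi=C/g^2$, and (12) follows.
- Let $k<\min(k_1,k_2)$, and suppose $\hat A=A$. Then (12) is immediate. The level is executed only if $m_k\ge2s$, so (9) still applies.

In each case, (9) and (12) show that for inactive $j$,
$$\mathrm{RSS}_k(J^{(j)})-\mathrm{RSS}_k(J^{(0)})\le C\ell^2k+1<\ell^3k .$$
No inactive predictor is added, so $\hat A\subset A$ is preserved. In particular, the loop does not stop before completing level $\min(k_1,k_2)$.

At level $k_1$, apply (10) to $J^{(j)}$ and (12) to $J^{(0)}$. For each $j\in A^s\setminus\hat A$, the difference in fit is at least $c\ell^4k-1>\ell^3k$, so $j$ is added. The same argument adds each $j\in A^w\setminus\hat A$ at level $k_2$. This supplies the hypotheses of the second and third cases and completes the induction. Hence $\hat A=A$ at the end.

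*Step 4: the LASSO step.* By Lemma A.1(a), $X_A$ has full column rank. For $j\notin A$, Lemma A.1(c) gives
$$2|x_j'(I-P_A)u|\le2\|x_j\|\,\|P_{A\cup\{j\}}u\|\le C\ell^{3/2}\sqrt{s+1}\,\|x_j\|<\lambda_n\|x_j\| .$$
Lemma A.2 completes the proof. ∎

**Proof of Corollary 3.2.** Here $s$, $\ell$ and $K$ are all $n^{o(1)}$. Place the predictors satisfying one of the first two alternatives in $A^w$, and the rest in $A^s$. Condition (ii) is inherited by subsets of $A^w$. Conditions (i) and (iii) hold for large $n$ by comparing powers of $n$. Theorem 3.1 applies. ∎
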